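# On Sampling-and-Classification Optimization with Arbitrary Consistent Learners

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sampling-and-classification (SAC) algorithm trains each classifier on solutions drawn from the previous one, so classification errors can compound. Existing guarantees rule this out by assumptions on the learned classifiers. This paper asks which problems are still solved when the learner may return any halfspace that fits the current batch.**

**For linear pseudo-Boolean functions, the answer is given by one ratio $\rho$: the factor by which the set of acceptable solutions grows when the tolerance is increased by the largest weight. At constant confidence, the query complexity lies between $\Omega(\rho^{1/3})$ and $n^{O(1)}\rho^{12}$. It is thus polynomial for OneMax, but $\exp(\Theta(\sqrt n))$ for $\sum_i ix_i$. For LeadingOnes it is exponential. Moreover, if uniform exploration is replaced by one-bit mutation, every consistent learner solves all these problems with polynomially many queries, as well as every unimodal problem whose level sets are halfspaces.**

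## I. Introduction

Many heuristic optimizers learn a model of where the good solutions are, and then sample from that model. In the sampling-and-classification (SAC) algorithms [1], [2], the model is a binary classifier. Their appeal is that the learning step can be delegated to an existing classification algorithm. However, the training data come mostly from the region accepted by the previous classifier. This region soon becomes exponentially small, and a generalization bound says little about the new classifier outside it.

Qian and Yu [3] analyzed SAC algorithms with linear classifiers on OneMax, linear pseudo-Boolean functions, LeadingOnes and Trap. They derived bounds of order $n\log n$ for all four, and suggested that LeadingOnes behaves like OneMax because its good regions are also linearly separable. Their analysis uses zero training error, together with two conditions on the learned classifiers whose parameters are treated as constants. It is natural to ask what zero training error guarantees by itself.

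In this paper, we answer this question, up to a polynomial, for every linear function and every approximation level. On OneMax, even a learner that knows the objective and chooses maliciously among the consistent halfspaces cannot stop the algorithm. The reason is that a halfspace with relative error $\eta$ on a level set misses only about an $\eta^2$ fraction of a slightly better level set, up to polynomial factors. Errors are therefore removed faster than they are inherited.

When the weights are uneven, a bit can be constant on all positive examples long before the search ends, and the learner can then forget it. We exhibit a single learner, independent of the objective, that exploits this on every linear function. This contrasts with the (1+1)-EA, which optimizes all linear functions in $O(n\log n)$ expected time [4]. Finally, we show that one-bit mutation eliminates the failure.

Section II gives the preliminaries, Section III analyzes the original method, Section IV analyzes the method with mutation, and Section V concludes.

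## II. Preliminaries

### A. Problems and Notation

Let $X=\{0,1\}^n$ with $n\ge2$, and let $x^*$ minimize $f\colon X\to\mathbb R$. We write $|A|$ for cardinality and $\Delta$ for symmetric difference. The *level sets* of $f$ are
$$D_a=\{x\in X\mid f(x)-f(x^*)\le a\},\qquad a\in\mathbb R.$$
Given $\epsilon\ge0$, an algorithm *succeeds* if it queries a point of $D_\epsilon$.

A *halfspace* is a set $\{x\in X\mid v^\top x\le b\}$, possibly $\emptyset$ or $X$. Its complement is also a halfspace. A *facet* is a set $\{x\mid x_j=c\}$. Two points are *neighbors*, and form an *edge*, if they differ in one bit.

**Definition 1 (Growth Ratio)** *For $f(x)=w^\top x$ with $W=\max_i|w_i|>0$, the growth ratio at level $\epsilon$ is*
$$\rho=\frac{|D_{\epsilon+W}|}{|D_\epsilon|}.$$

In proofs we complement and permute bits, shift $f$, and rescale $f$ and $\epsilon$, so that $w\in[0,1]^n$, $w_n=1$ and $f(x^*)=0$. We call such an $f$ *normalized*.

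### B. Classification-Based Optimization Method

Algorithm 1 is the method of [2], [3], with each classifier identified with its positive region $H_t$. Sampling from an empty region is understood as sampling from $X$.

**Algorithm 1** Classification-Based Optimization

*Input:* objective $f$; learner $\mathcal C$; $\lambda\in(0,1)$; batch size $m$; thresholds $\alpha_1>\dots>\alpha_T$.

1. Let $H_0=X$, and query a batch $B_0$ of $m$ independent uniform points.
2. For $t=1,\dots,T$:
   - Label $x\in B_{t-1}$ positive if $f(x)\le\alpha_t$, and negative otherwise.
   - Let $H_t$ be the halfspace that $\mathcal C$ returns for this labeled batch.
   - Query a batch $B_t$ of $m$ independent points, each uniform on $H_t$ with probability $\lambda$, and uniform on $X$ otherwise.
3. Return the best point queried.

A halfspace is *consistent* with a labeled batch if it contains all positive points and no negative point. A learner is *consistent* if it returns such a halfspace whenever one exists. In our upper bounds, it may be randomized and may know $f$ and the entire history. In our lower bounds, it sees only $t$ and the labeled batch.

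**Definition 2 (Learner-Independent Query Complexity)** *Given $f$, $\epsilon\ge0$ and $0<\delta<1$, let $Q(f,\epsilon,\delta)$ be the least $(T+1)m$ over all parameter settings with which Algorithm 1 succeeds with probability at least $1-\delta$ for every consistent learner.*

### C. Previous Theoretical Results

The bounds in [2], [3] depend on the error-target dependence, which measures how classification errors correlate with $D_\epsilon$, and on the shrinking rate, which compares the size of $H_t$ with that of its level set. Han et al. [5] pointed out weaknesses of the first condition and replaced it by an assumed overlap between $H_t$ and $D_\epsilon$. Hashimoto et al. [6] obtained guarantees for a different algorithm, which retains all past classifiers through multiplicative weights. Their realizable result uses an abstaining classifier and depends on a disagreement coefficient. We know of no earlier characterization of the problems that Algorithm 1 solves under consistency alone.

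We use two classical results. The first is the Occam bound [7]. There are at most $2^{n^2+1}$ halfspaces [8], so it follows from a union bound over pairs.

**Lemma 1** *Draw $m\ge\beta^{-1}(2n^2+2+\ln(1/\delta'))$ independent points from a distribution $\mathcal D$ on $X$. With probability at least $1-\delta'$, any two halfspaces $H,H'$ that agree on these points satisfy $\mathcal D(H\Delta H')\le\beta$.*

The second is the mountain-climbing theorem [9].

**Lemma 2** *Let $F_1,F_2\colon[0,1]\to[0,1]$ be continuous and piecewise linear, with $F_i(0)=0$ and $F_i(1)=1$. There are continuous $u_1,u_2\colon[0,1]\to[0,1]$ with $u_i(0)=0$, $u_i(1)=1$ and $F_1\circ u_1=F_2\circ u_2$.*

## III. Analysis on Discrete Problems

Before turning to specific problems, we prove two counting inequalities for halfspaces. Both use the complementary encoding idea of Jerrum and Sinclair [10]. The second says that halfspaces have inverse-polynomial edge expansion, a fact due to Morris and Sinclair [11]. Their result would suffice for polynomial bounds, and we include a proof to make the constants explicit. Throughout, let
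$$\kappa=16n(n+1).$$

**A continuous two-point crossover.** Fix a halfspace $G=\{x\mid v^\top x\le b\}$, a minimizer $c\in X$ of $v^\top x$, and parents $x,y\in G$. For each integer $i$, let the interval $[i-1,i]$ carry coordinate $i$ modulo $n$. For $\sigma\le\tau\le\sigma+n$, let $\ell_i$ be the length of the part of $[\sigma,\tau]$ carrying coordinate $i$. Define the fractional children $p,p'\in[0,1]^n$ by
$$p_i=x_i+\ell_i(y_i-x_i),\qquad p'=x+y-p.$$

Let $d(u)=v_i(y_i-x_i)$ on intervals carrying $i$, and let $\bar d=v^\top(y-x)/n$. The function $F(s)=\int_0^s(d(u)-\bar d)\,du$ is piecewise linear with period $n$, and
$$v^\top p=v^\top x+(\tau-\sigma)\bar d+F(\tau)-F(\sigma).$$
Choose a minimizer $s_0$ of $F$ and a maximizer $s_1\in(s_0,s_0+n)$. By Lemma 2, we can move $\sigma$ within $[s_1-n,s_0]$ from $s_0$ to $s_1-n$, and $\tau$ within $[s_0,s_1]$ from $s_0$ to $s_1$, continuously and with $F(\sigma)=F(\tau)$ throughout. (This is trivial if $F$ is constant.)

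During this motion, $(p,p')$ goes from $(x,y)$ to $(y,x)$, and both $v^\top p$ and $v^\top p'$ stay between $v^\top x$ and $v^\top y$. Replacing every fractional coordinate by the corresponding bit of $c$ therefore gives *rounded children* $z,z'\in G$.

A *pattern* is a pair of integers $i\le j\le i+n$, up to a common shift by $n$. There are $n(n+1)$ patterns. A pattern *fits* at a given time if, for some such shift, $\sigma\in[i-1,i]$ and $\tau\in[j-1,j]$. Some pattern always fits. Its *cuts* are the coordinates $i$ and $j$ modulo $n$. Off the cuts, the children are the parents with coordinates $i+1,\dots,j-1$ exchanged. Hence:

**(D)** A fitting pattern, together with the bits of both children off its cuts, leaves at most 16 possibilities for $(x,y)$.

**Lemma 3** *Let $w\in[0,1]^n$, let $G$ be a halfspace, and let $N(s)=|\{x\in G\mid w^\top x\le s\}|$. If $u\ge0$ and $s+u\le s'$, then*
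$$N(s)\,N(s')\le\kappa\,N(s+u+2)\,N(s'-u+2).$$
*If $G=X$, both terms $+2$ can be omitted.*

*Proof.* Take $x,y\in G$ with $w^\top x\le s$ and $w^\top y\le s'$. At some time we have $w^\top p\le s+u$ and $w^\top p'\le s'-u$. Indeed, if $w^\top y\le s'-u$, the initial time works. Otherwise $w^\top p'$ passes through $s'-u$ on its way to $w^\top x$, and at that time $w^\top p\le s+s'-(s'-u)$.

Rounding changes at most two coordinates, so it raises each value by at most 2. Map $(x,y)$ to $(z,z')$ and a fitting pattern. By (D), each $(z,z')$ arises from at most $\kappa$ pairs, which gives the inequality. For $G=X$, take $v=w$, $b=n$ and $c=0$, so that rounding raises neither value. ■

**Lemma 4** *If a halfspace $G$ is partitioned into $A_1$ and $A_2$ with $e$ edges between them, then $\min(|A_1|,|A_2|)\le4\kappa e/n$.*

*Proof.* Fix $x\in A_1$ and $y\in A_2$. For a pattern $\pi$, let $G_\pi$ consist of the points of $G$ that agree, off the cuts, with the first child prescribed by $\pi$. This set is connected, since changing a cut bit to its value in $c$ stays inside it.

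For $k=1,2$, consider the times at which some fitting $\pi$ has $G_\pi\cap A_k\ne\emptyset$. These two sets of times are closed and nonempty, and they cover the time interval, so they intersect. At a common time, $z$ lies in $G_\pi$ for every fitting $\pi$. Thus some fitting $G_\pi$ meets both parts, and contains an edge between them in the direction of a cut.

Record this edge, $\pi$ and $z'$. At most $2(n+1)$ patterns have a given cut. By (D),
$$|A_1||A_2|\le16\cdot e\cdot2(n+1)\cdot|G|.$$
The larger part has at least $|G|/2$ points, so the smaller has at most $64(n+1)e=4\kappa e/n$. ■

### A. On Linear Pseudo-Boolean Functions

We configure Algorithm 1 with $\lambda=1/2$, $T=n$ and $\alpha_t=\bar f-6tW$, where $\bar f$ is the mean of $f$ on $X$.

**Theorem 1** *Given a nonconstant linear $f$, $\epsilon\ge0$ and $0<\delta<1$, this configuration succeeds with probability at least $1-\delta$ for every consistent learner, provided that*
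$$m\ge800\,n\kappa^{15}\rho^{12}\left(2n^2+2+\ln\frac{n+1}{\delta}\right).$$

*Proof.* Normalize $f$, and let $V(a)=|D_a|$ and $\alpha_0=\bar f$. Complementing all bits reflects $f$ about $\alpha_0$. Hence $V(\alpha_0)\ge2^{n-1}$, and $V(a)\le2^{n-1}$ for $a<\alpha_0$. If $\epsilon>\alpha_0$, the first batch fails with probability at most $2^{-m}\le\delta$. Otherwise let $t^*\le n/12$ be the last index with $\alpha_{t^*}\ge\epsilon$.

Let $R=\kappa\rho$. Lemma 3 with $G=X$ and $(s,s',u)=(\epsilon,a+1,1)$ gives
$$V(a+1)\le R\,V(a)\qquad\text{for all }a\ge\epsilon.\tag{1}$$
Set
$$\eta=\frac1{20n\kappa^2R^6},\qquad\beta=\frac{\eta}{40\kappa R^6}=\frac1{800n\kappa^{15}\rho^{12}}.$$
Given the past, each batch is an independent sample. It violates the conclusion of Lemma 1 with probability at most $\delta/(n+1)$. Assume that none of $B_0,\dots,B_{t^*-1}$ does. We prove by induction that, for $0\le t\le t^*$,
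$$|H_t|\le2V(\alpha_t),\qquad|D_{\alpha_t}\setminus H_t|\le\eta V(\alpha_t),\tag{2}$$
$$|D_{\alpha_t-5}\setminus H_t|\le2n\kappa\eta^2V(\alpha_t).\tag{3}$$
These hold for $H_0=X$. Suppose they hold for some $t<t^*$, and write $H=H_{t+1}$ and $a=\alpha_t-6\ge\epsilon$.

*Errors near the new level set.* Let $E=(H\Delta D_a)\cap D_{a+1}$. The halfspaces $H$ and $D_a$ agree on $B_t$, and each point of $H_t$ has sampling probability at least $1/(2|H_t|)$. So at most $2\beta|H_t|$ points of $E$ lie in $H_t$. The remaining points are counted in (3). Using (1) and (2),
$$|E|\le(4\beta+2n\kappa\eta^2)R^6V(a)=\frac{\eta}{5\kappa}V(a).$$

*Errors in the whole space.* Every edge from $H\cap D_a$ to $H\setminus D_a$ ends in $E$, because one bit changes $f$ by at most 1. There are at most $n|E|$ such edges. By Lemma 4, one of the two parts has at most $4\kappa|E|$ points. Since $|H\cap D_a|\ge V(a)-|E|>4\kappa|E|$, that part is $H\setminus D_a$. Therefore
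$$|H\Delta D_a|\le(4\kappa+1)|E|\le\eta V(a),\tag{4}$$
which gives (2) for $t+1$.

*Errors deep in the level set.* Let $G=X\setminus H$, and define $N$ as in Lemma 3. By (4), $N(a)\le\eta V(a)$. As $V(a)\le2^{n-1}$, the edge-isoperimetric inequality of the cube gives at least $V(a)$ edges leaving $D_a$. Hence $|D_{a+1}\setminus D_a|\ge V(a)/n$, and (4) yields
$$N(a+1)\ge(1/n-\eta)V(a)\ge V(a)/(2n).$$
Lemma 3 with $(s,s',u)=(a-5,a+1,3)$ now gives
$$N(a-5)\le\frac{\kappa N(a)^2}{N(a+1)}\le2n\kappa\eta^2V(a).$$
This is (3) for $t+1$, and the induction is complete.

Finally, $\alpha_{t^*}<\epsilon+6$, so $V(\alpha_{t^*})\le R^6V(\epsilon)$. By (2), $H_{t^*}$ contains at least half of $D_\epsilon$ and has at most $2R^6V(\epsilon)$ points. Each point of $B_{t^*}$ thus lies in $D_\epsilon$ with probability at least $1/(8R^6)\ge\beta$. The batch misses $D_\epsilon$ with probability at most $\delta/(n+1)$, and a union bound completes the proof. ■

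In particular, a shrinking rate of at most 2 up to iteration $t^*$ is a consequence of the proof and need not be assumed.

We next show that a polynomial dependence on $\rho$ is necessary. Call a halfspace *frozen* if it is contained in a facet. Define the learner $\mathcal C_{\rm alt}$ as follows, with any fixed rule for ties. In odd iterations, it returns a largest frozen consistent halfspace if there is one. In all other cases, it returns a largest consistent halfspace.

**Theorem 2** *Given a nonconstant linear $f$ and $\epsilon\ge0$, Algorithm 1 with $\mathcal C_{\rm alt}$ succeeds within $q$ queries with probability at most $6q\rho^{-1/3}$. This holds for all parameter settings, even if the thresholds are adaptive and not monotone.*

*Proof.* The claim is trivial if $\rho<2$. Otherwise normalize $f$, and let $K=|D_\epsilon|$ and $r=\lfloor(\rho/2)^{1/3}\rfloor\ge1$. Then
$$2Kr^3\le|D_{\epsilon+1}|\le2^n.$$
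Order $X$ by an injective linear function $\tilde f$ that preserves all strict inequalities of $f$. The word "best" refers to this order.

A union of initial segments of two opposite facets is a halfspace, as it has the form $\{x\mid\tilde f(x)+(b_0-b_1)x_j\le b_0\}$. This gives the following fact.

**(F)** Suppose a batch is labeled by a level set $S$ and avoids an initial segment $Z$ of a facet $P$. Then $S\cup Z$ is a consistent halfspace. If all positive points lie in $P$, so is $(S\cup Z)\cap P$.

Let $P_0=\{x_n=0\}$ and $P_1=\{x_n=1\}$. For $k=0,1,2$, let $Z_k$ consist of the $Kr^k$ best points of $P_0$ and the $Kr^k$ best points of $P_1$. Then $D_\epsilon\subseteq Z_0\subseteq Z_1\subseteq Z_2$ and $|Z_k|=2Kr^k$.

For $t\ge1$, a sample drawn from $H_t$ is *lucky* if it lies in the set shown below.

| Case | Lucky set | Claimed size of $H_t$ |
|---|---|---|
| $t$ odd, $H_t$ frozen | $Z_0$ | at least $Kr$ |
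| $t$ even | $Z_1$ | at least $Kr^2$ |
| $t$ odd, $H_t$ not frozen | $Z_2$ | at least $Kr^3$ |

A sample drawn from $X$, including every sample of $B_0$, is lucky if it lies in $Z_2$. In the first case of the table, we also fix a facet disjoint from $H_t$, and call the sample lucky if it is among the $Kr^2$ best points of that facet.

We claim that the sizes in the table hold whenever $B_0,\dots,B_{t-1}$ contain no lucky sample.

Suppose $t$ is even. If $H_{t-1}$ is frozen, then $B_{t-1}$ avoids the $Kr^2$ best points of the chosen facet. Otherwise it avoids $Z_2$. In both cases, (F) gives a consistent halfspace with at least $Kr^2$ points.

Suppose $t$ is odd, so that $B_{t-1}$ avoids $Z_1$. If no positive point lies in $P_1$, then (F) gives a consistent halfspace inside $P_0$ with at least $Kr$ points, and the claim follows.

Otherwise a positive point lies in $P_1\setminus Z_1$, so $S=D_{\alpha_t}$ has more than $Kr$ points in $P_1$. Clearing the last bit maps these points into $D_{\alpha_t-1}$. Thus $\alpha_t-1>\epsilon$ and $|S|\ge Kr^3$. Moreover, for every $j$,
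$$|S\cap\{x_j=0\}|\ge|S\cap\{x_j=1\}|\ge|S\cap P_1|>Kr.$$
The first inequality follows by clearing bit $j$, and the second by swapping bits $j$ and $n$. If some facet $P$ contains a consistent halfspace, then $S\cap P$ is consistent too, so $H_t$ is frozen and has more than $Kr$ points. If no facet does, $H_t$ is not frozen and $|H_t|\ge|S|\ge Kr^3$. The claim is proved.

Until the first lucky sample, a sample from $H_t$ is therefore lucky with probability at most $2/r$. For a sample from $X$, the probability is at most $3Kr^2/2^n\le2/r$. Success requires a lucky sample, so its probability is at most $2q/r\le6q\rho^{-1/3}$. ■

Together, Theorems 1 and 2 give our main result:
$$\frac{1-\delta}{6}\,\rho^{1/3}\;\le\;Q(f,\epsilon,\delta)\;\le\;n^{O(1)}\rho^{12}\ln\frac2\delta.\tag{5}$$
For constant $\delta$, a family of linear problems has polynomial learner-independent complexity if and only if its growth ratio is polynomial.

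**Corollary 1** *Let $\delta$ be constant.*

*(i) If $1\le|w_i|\le k$ for all $i$, where $k$ is an integer, then $Q\le n^{O(k)}$. For $k\le\sqrt n$ and $\epsilon<1$, the weights $(1,\dots,1,k)$ give $Q=n^{\Theta(k)}$.*

*(ii) For $f(x)=\sum_iix_i$ and constant $\epsilon$, we have $Q=\exp(\Theta(\sqrt n))$.*

*Proof.* In (i), every point of $D_{\epsilon+W}$ is within Hamming distance $k$ of $D_\epsilon$, so $\rho\le(n+1)^k$. The stated weights give $\rho\ge\binom{n-1}{k}$.

In (ii), $|D_\epsilon|=O(1)$. All points supported on the first $\lfloor\sqrt n\rfloor$ bits lie in $D_n$. Hence, with $s=n^{-1/2}$,
$$2^{\lfloor\sqrt n\rfloor}\le|D_{\epsilon+n}|\le e^{s(\epsilon+n)}\prod_{i=1}^n(1+e^{-si})\le e^{s(\epsilon+n)+1/s}.$$
Both claims now follow from (5). ■

### B. On OneMax and Trap Problems

For OneMax, $f(x)=-\sum_ix_i$, Corollary 1 gives a polynomial bound for exact optimization. Trap differs from OneMax only at the all-zeros point, which has value $-(n+1)$. Runs on the two problems coincide until that point is queried, and the all-ones point is within 1 of optimal. The polynomial bound therefore holds for Trap whenever $\epsilon\ge1$.

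The polynomial cannot be of order $n\log n$.

**Theorem 3** *For OneMax with $\epsilon\le n/4$ and $\delta\le1/2$, we have $Q=\Omega(n^2/\log n)$.*

*Proof.* Use the learner that always returns a largest consistent halfspace. Suppose that $q=(T+1)m$ queries succeed with probability at least $1/2$. By Hoeffding's inequality, $|D_\epsilon|\le2^ne^{-n/8}$.

Suppose $m\le n$. Then some nonconstant affine function $h$ vanishes on the batch. It vanishes on at most half of $X$, so we may choose its sign to make it negative on at least a quarter of $X$. For large $M$, the halfspace $\{f+Mh\le\alpha_t\}$ is consistent and contains that quarter. Every query thus succeeds with probability at most $4e^{-n/8}$, and $q\ge e^{n/8}/8$.

Suppose $m>n$. Order $X$ as in Theorem 2, and let $N_t=2^n(8q)^{-t}$. Assume that $N_{T+1}\ge|D_\epsilon|$. If $B_{t-1}$ avoids the $\lfloor N_t\rfloor$ best points, their union with the labeling level set is a consistent halfspace, so $|H_t|\ge N_t/2$. Each sample of $B_t$ then lies among the $\lfloor N_{t+1}\rfloor$ best points with probability at most $1/(4q)$. The same bound holds for $B_0$. The success probability is at most $1/4$, a contradiction.

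Hence $(8q)^{T+1}>e^{n/8}$, which gives $q\ln(8q)>n^2/8$. ■

### C. On LeadingOnes Problem

For LeadingOnes, $f(x)=-\sum_{k=1}^n\prod_{i\le k}x_i$, the level sets are also level sets of a linear function, so Theorem 2 applies.

**Theorem 4** *For $1\le k\le n$ and any parameter setting, Algorithm 1 with $\mathcal C_{\rm alt}$ on LeadingOnes finds a solution with at least $k$ leading ones within $q$ queries with probability at most $6q\,2^{-(k-1)/3}$.*

*Proof.* Let $g(x)=\sum_i2^{1-i}(1-x_i)$. The points with at least $j$ leading ones are those with $g(x)<2^{1-j}$. A run on LeadingOnes is therefore a run on $g$ with other thresholds. The target is a level set of $g$ with $2^{n-k}$ points. Raising its level by $W=1$ includes the whole facet $\{x_1=1\}$. Thus $\rho\ge2^{k-1}$, and Theorem 2 gives the bound. ■

Uniform random search reaches the same target in $2^k$ expected queries. Consistency alone thus guarantees at most a cubic speedup on LeadingOnes, although its level sets are linearly separable just as those of OneMax are.

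## IV. Analysis with One-Bit Mutation

The failure in Theorem 2 arises because uniform exploration almost never visits the neighbors of a frozen region. This suggests exploring those neighbors directly.

### A. The Modified Method

Let $\mathcal M_H$ be the distribution obtained by drawing a uniform point of $H$ and, with probability $1/2$, flipping one uniformly chosen bit. Set
$$\phi=\frac1{4\kappa},\qquad\Gamma=128(n+1),\qquad\eta=\frac\phi{4\Gamma},\qquad\beta=\frac{\phi\eta}{8n\Gamma},$$
$$L=\left\lceil\frac{\ln(2\Gamma)}\phi\right\rceil,\qquad T=nL,\qquad m=\left\lceil\frac{2n^2+2+\ln(4T/\delta)}\beta\right\rceil.$$

**Algorithm 2** is Algorithm 1 with two changes.

1. Each batch $B_t$ is drawn from $\mathcal M_{H_t}$.
2. The iterations form $n$ stages of length $L$. In the first iteration of a stage, the threshold is set to the $\lceil4m/\Gamma\rceil$-th smallest value in the current batch. It is kept for the whole stage.

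This algorithm uses only comparisons of objective values, and its parameters depend only on $n$ and $\delta$.

### B. Query Complexity

We first show that each iteration repairs a fixed fraction of the points that the previous classifier missed.

**Lemma 5** *Let $S$ be a nonempty halfspace. Suppose $|H|\le2\Gamma|S|$ and $|S\setminus H|=\mu|S|$ with $\mu\le\phi/4$. If a halfspace $H'$ satisfies $\mathcal M_H(H'\Delta S)\le\beta$, then*
$$|S\setminus H'|\le\big((1-\phi)\mu+\phi\eta/2\big)|S|\qquad\text{and}\qquad|H'|\le2|S|.$$

*Proof.* Let $H^+$ consist of $H$ and its neighbors, and let $E=(H'\Delta S)\cap H^+$. Every point of $H^+$ has probability at least $1/(2n|H|)$, so
$$|E|\le2n\beta|H|\le\phi\eta|S|/2.$$
Apply Lemma 4 to the partition of $S$ into $S\cap H$ and $S\setminus H$. It gives at least $n\phi\mu|S|$ crossing edges, so at least $\phi\mu|S|$ points of $S\setminus H$ lie in $H^+$. Since $S\setminus H'\subseteq(S\setminus H^+)\cup E$, the first bound follows.

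An edge from $H'\cap S$ to $H'\setminus S$ either starts in $S\setminus H$ or ends in $E$. There are at most $n(\mu+\phi\eta/2)|S|\le n\phi|S|/2$ such edges. By Lemma 4, one of the two parts has at most $|S|/2$ points. The first bound gives $|H'\cap S|>|S|/2$, so $|H'\setminus S|\le|S|/2$. ■

Call $f$ *unimodal* if every nonoptimal point has a strictly better neighbor.

**Theorem 5** *Let $f$ be unimodal, and let all its level sets be halfspaces. For every consistent learner, Algorithm 2 finds an optimal solution with probability at least $1-\delta$, using $O(n^{12}\log n\ln(2/\delta))$ queries.*

*Proof.* Let $\delta'=\delta/(4T)$. We maintain the following invariant between stages, where $H$ is the current region and $S$ is the current level set:
$$|S\setminus H|\le\eta|S|,\qquad|H|\le2|S|.\tag{6}$$
Initially $S=H=X$. Under (6), each point of $H$ has sampling probability at least $1/(4|S|)$. Every point of $X$ has probability at most $1/|H|\le2/|S|$.

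If more than half of $S$ is optimal, each sample is optimal with probability at least $1/16$. The current batch then fails with probability at most $\delta'$.

Otherwise, let $S_1\ne\emptyset$ be the largest level set with at most $|S|/2$ points. The next level set has more than $|S|/2$ points. By unimodality, each of its new points has a neighbor in $S_1$. Hence $|S_1|>|S|/(2(n+1))$, and
$$\mathcal M_H(S_1)\ge\frac{|S_1|-\eta|S|}{4|S|}\ge\frac1{16(n+1)}=\frac8\Gamma.$$
Let $S_2$ be the largest level set, possibly empty, with fewer than $|S|/\Gamma$ points. Then $\mathcal M_H(S_2)<2/\Gamma$.

By Hoeffding's inequality, except with probability $2e^{-8m/\Gamma^2}\le2\delta'$, the batch has at least $4m/\Gamma$ samples in $S_1$ and fewer than $4m/\Gamma$ in $S_2$. The level set $S'$ of the new threshold then satisfies
$$|S|/\Gamma\le|S'|\le|S|/2.$$
By (6), $|S'\setminus H|\le\phi|S'|/4$ and $|H|\le2\Gamma|S'|$.

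Lemma 1 supplies the remaining hypothesis of Lemma 5 in each iteration, except with probability $\delta'$. It holds for all pairs of halfspaces simultaneously, so the dependence of $S'$ on the batch causes no difficulty. The conclusions of Lemma 5 preserve its hypotheses on $H$. After $L$ iterations, the missed fraction of $S'$ is at most
$$e^{-\phi L}\phi/4+\eta/2\le\eta.$$
Thus (6) holds for $S'$.

Each such stage at least halves the level set. After at most $n$ stages, more than half of it is optimal, and the first case applies. The total failure probability is at most $(T+2n+1)\delta'\le\delta$. The query bound follows from $T=O(n^3\log n)$ and $1/\beta=O(n^7)$. ■

Theorem 5 covers all linear functions and LeadingOnes. Since halfspaces are connected, it also covers all injective functions with linearly separable level sets, which are the threshold functions of Hammer et al. [12].

## V. Conclusions

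This paper studies what the classification-based optimization method achieves when its learner is only required to fit the current batch. On linear functions, the growth ratio determines the answer up to a polynomial. Errors cannot accumulate on OneMax, whereas one fixed consistent learner forces superpolynomial time on $\sum_iix_i$ and on LeadingOnes. With one-bit mutation, every consistent learner suffices for all these problems.

Our polynomials have large degrees, and the exponents $1/3$ and $12$ in (5) do not match. The lower bounds concern specially chosen learners, which need not be computationally efficient. It remains open to find the exact exponents, and to decide whether the maximum-margin learner also fails without mutation.
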